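# The minimax risk for affine stochastic delay equations is asymptotically the same for all nondeterministic Gaussian noises

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe on $[0,T]$ the stationary solution of

$$dX(t)=\Big(\int_{-r}^0X(t+u)\,g(u)\,du\Big)dt+dZ(t)$$

and estimate $g$ in $L^2$. The parameter set consists of the uniformly stable weights in a Sobolev ball of order $s$, and is assumed to have nonempty interior. When $Z$ is a Brownian motion, Reiß found the minimax rate $T^{-s/(2s+3)}$. He asked whether fractional noise changes it.

We allow $Z$ to be any continuous centred Gaussian process with stationary increments whose law is known and satisfies Krein's logarithmic integral condition. For every $s>0$ the rate is again $T^{-s/(2s+3)}$, and the ratio of the minimax risk to the Brownian minimax risk tends to one. For fractional Brownian motion the rate is attained without knowledge of the Hurst index or the scale.

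These statements rest on an asymptotic equivalence, in Le Cam's sense, with the Brownian experiment. It holds over bounded sets of uniformly stable weight measures, with no regularity requirement. For nonzero absolutely continuous noise spectra with a density that is nonincreasing on $(0,\infty)$, Krein's condition is also necessary: without it the minimax risk is zero for every $T>0$.

## 1 Introduction

In autoregression with a known Gaussian disturbance, the colour of the disturbance has remarkably little influence on the information about the coefficients. For a delay equation with a nonparametric weight one might expect otherwise. The estimation problem is ill-posed, and the smoothing order of the covariance operator changes with the regularity of the noise. We show that the minimax risk is nevertheless unaffected to first order.

### Delay equations with coloured noise

Fix $r>0$. For a finite signed measure $a$ on $[-r,0]$ consider

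$$dX(t)=\Big(\int_{-r}^0X(t+u)\,da(u)\Big)dt+dZ(t).\tag{1.1}$$

Here $Z$ is a real, centred, continuous Gaussian process with stationary increments and $Z(0)=0$. It has a spectral representation

$$Z(t)=\int_{\mathbb R}\frac{e^{it\omega}-1}{i\omega}\,\mathcal Z(d\omega),\qquad \mathbb E|\mathcal Z(d\omega)|^2=\mu(d\omega),$$

where $\mu$ is even and $\int(1+\omega^2)^{-1}d\mu<\infty$. Let $f$ be the density of the absolutely continuous part of $\mu$. We call the noise *nondeterministic* if Krein's condition holds:

$$\int_{\mathbb R}\frac{\log f(\omega)}{1+\omega^2}\,d\omega>-\infty.\tag{K}$$

Brownian motion has $\mu_W(d\omega)=d\omega/2\pi$. Fractional Brownian motion has $f(\omega)=c|\omega|^{1-2H}$ and satisfies (K) for all $H\in(0,1)$. The condition also admits infinitely differentiable noises, densities with zeros, poles and discontinuities, and arbitrary singular parts.

### The statistical problem

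Put

$$\chi_a(z)=z-\int_{-r}^0e^{zu}\,da(u),\qquad v_0(a)=\sup\{\operatorname{Re}z:\chi_a(z)=0\}.$$

We identify a function $g$ with the measure $g(u)du$. For $R,s,S,\delta>0$ we use the classes of Reiß (2002a):

$$M(R,\delta)=\{a:\|a\|_{TV}\le R,\ v_0(a)\le-\delta\},$$

$$M(s,S,\delta)=\{g\in H^s([-r,0]):\|g\|_s\le S,\ v_0(g)\le-\delta\}.$$

The Sobolev norm $\|\cdot\|_s$ dominates the $L^2$-norm $\|\cdot\|$, so $M(s,S,\delta)\subset M(\sqrt r S,\delta)$.

Let $\mathcal E_T(\mu)$ be the experiment of observing the stationary solution on $[0,T]$, with $\mu$ known. Observing it on $[-r,T]$ merely replaces $T$ by $T+r$. The minimax risk is

$$\mathcal R_T(\mu)=\inf_{\hat g}\sup_{g\in M(s,S,\delta)}\mathbb E_g\big[\|\hat g-g\|^2\big]^{1/2}.$$

The main theorem of Reiß (2002a, Theorems 4 and 5, Corollary 10; see also 2002b) states that $\mathcal R_T(\mu_W)\asymp T^{-s/(2s+3)}$ for $s>1/2$. He indicates that another estimator removes the restriction on $s$, and his concluding chapter raises the question of fractional noise. Reiß (2005) treats adaptation over Besov classes, again under Brownian noise.

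The results for coloured noise that we know of are parametric. Kleptsyna and Le Breton (2002) study the fractional Ornstein–Uhlenbeck process, and Prakasa Rao (2008) studies parametric fractional delay equations. Guinea Juliá and Roux (2026) investigate stationary solutions for fractional noise and finitely many point delays. Closest in spirit are Brouste, Cai and Kleptsyna (2014). For a stable discrete time autoregression of fixed order with regular stationary Gaussian noise, they show that the maximum likelihood estimator has the same asymptotic covariance as under white noise.

### The main results

**Main Theorem.** *Assume (K). Let $s,S,\delta>0$ be such that $M(s,S,\delta)$ has nonempty interior in $H^s([-r,0])$. Then, as $T\to\infty$,*

$$\mathcal R_T(\mu)\asymp T^{-\frac{s}{2s+3}}\qquad\text{and}\qquad\frac{\mathcal R_T(\mu)}{\mathcal R_T(\mu_W)}\longrightarrow1.$$

The following results accompany it.

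- Under (K), the experiments $\mathcal E_T(\mu)$ and $\mathcal E_T(\mu_W)$ are asymptotically equivalent over all of $M(R,\delta)$, point delays included (Theorem 1).
- Under (K), a Galerkin estimator attains the rate in every moment and for every $s>0$ (Theorem 2).
- For fractional noise, this estimator needs neither the Hurst index nor the scale (Corollary 1).
- If $\mu=f\,d\omega\ne0$ with $f$ nonincreasing on $(0,\infty)$ and (K) fails, then $\mathcal R_T(\mu)=0$ for all $T>0$ (Theorem 4).

### A guide to the proofs

We expand the observation in a basis of reproducing kernels adapted to the noise. The underlying theory is due to Krein, Levinson and McKean (1964) and de Branges (1968); see Dym and McKean (1976). Dzhaparidze and van Zanten (2005) worked out such a basis for fractional Brownian motion, and Schmidt-Hieber (2014) used it to compare regression experiments.

In this basis the covariance is diagonal up to an error of bounded Hilbert–Schmidt norm, and the nodes are close to an equidistant grid (Section 3). We control the nodes by a weak-type estimate for a conjugate function, a device familiar from Beurling–Malliavin theory (Makarov and Poltoratski 2005).

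Section 4 removes the remaining error by localisation. The resulting model is of Whittle type, like the one obtained for discrete time series by Golubev, Nussbaum and Zhou (2010). It does not involve $\mu$. Sections 5 and 6 adapt the Galerkin method and the hypercube argument of Reiß to this model and carry the results back.

### Notation

| Symbol | Meaning |
|---|---|
| $\mathcal Fa(\omega)$ | $\int_{-r}^0e^{i\omega u}da(u)$ |
| $\Pi(d\omega)$ | the Cauchy law $d\omega/(\pi(1+\omega^2))$ |
| $\nu$, $\Vert\cdot\Vert_\nu$ | the finite measure $\mu/(1+\omega^2)$, the norm of $L^2(\nu)$ |
| $w$ | $\pi f$, the $\Pi$-density of the absolutely continuous part of $\nu$ |
| $\lambda_j$ | $(2j-1)\pi/T$, $j\in\mathbb Z$ |
| $\rho_T$ | $T^{-s/(2s+3)}$ |

Constants in $\lesssim$ and $\asymp$ may depend on $\mu$, $r$, the parameter class and the order of a moment. They do not depend on the weight or on $T$. Asymptotic estimates are meant for large $T$.

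## 2 Stationary solutions and their symbols

*The weight enters the law of the solution through a bounded multiplier of the measure $\nu$. We record the compactness of the set of multipliers and a standard comparison of Gaussian laws.*

**Definition 1.** The *symbol* of a weight $a$ with $v_0(a)<0$ is the even function

$$\phi_a(\omega)=\frac{1+\omega^2}{|\chi_a(i\omega)|^2}.$$

For real $h\in C^1(\mathbb R)$ put

$$[h]=\sup_x(1+|x|)\big(|h(x)|+|h'(x)|\big),\qquad \|h\|_*^2=\sum_{l\in\mathbb Z}\ \sup_{|x-l|\le2}\big(h(x)^2+h'(x)^2\big).$$

Note that $\|h\|_\infty\le\|h\|_*\lesssim[h]$.

**Lemma 1.** *Uniformly over $a\in M(R,\delta)$,*

$$|\chi_a(z)|\asymp1+|z|\quad(\operatorname{Re}z\ge0),\qquad\phi_a\asymp1,\qquad[\phi_a-1]\lesssim1.$$

*The set $\Phi=\{\phi_a:a\in M(R,\delta)\}$ is compact in the metric $\|\phi-\tilde\phi\|_*$.*

*Proof.* The set $M(R,\delta)$ is compact and metrisable in the weak topology of measures (Reiß 2002a, Corollary 1). On $\operatorname{Re}z\ge0$ the function $\chi_a(z)$ is jointly continuous in $(a,z)$, has no zero, and satisfies $|\chi_a(z)-z|\le R$. This gives the first two claims. The third follows from

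$$\frac1{\phi_a}-1=\frac{|\mathcal Fa|^2-2\omega\operatorname{Im}\mathcal Fa-1}{1+\omega^2},\qquad|\mathcal Fa|\le R,\quad|(\mathcal Fa)'|\le rR.$$

Weak convergence of weights implies locally uniform convergence of $\mathcal Fa$ and $(\mathcal Fa)'$. By dominated convergence, $a\mapsto\phi_a$ is therefore continuous for $\|\cdot\|_*$. ∎

For $v_0(a)<0$, substitution in the integrated form of (1.1) shows that

$$X(t)=\int e^{it\omega}\chi_a(i\omega)^{-1}\mathcal Z(d\omega)$$

is a stationary solution. The equation provides a continuous version. The difference of two solutions solves the homogeneous equation and tends to zero, so the stationary law $\mathbb P_a$ is unique. It is centred Gaussian with

$$\mathbb E_a[X(t)X(u)]=\int e^{i(t-u)\omega}\phi_a(\omega)\,d\nu(\omega).\tag{2.1}$$

For a bounded positive operator $A$ on real $\ell^2$, let $N(0,A)$ be the law of the centred Gaussian sequence with covariance matrix $A$.

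**Lemma 2.** *Let $0<c<C$. There are $q>1$ and $C'<\infty$ such that for all $A,B$ between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$ with $\|A-B\|_{HS}<\infty$,*

$$\|N(0,A)-N(0,B)\|_{TV}\le C'\|A-B\|_{HS},$$

$$\int\Big(\frac{dN(0,A)}{dN(0,B)}\Big)^qdN(0,B)\le \exp\big(C'\|A-B\|_{HS}^2\big).$$

*Proof.* In finite dimension the eigenvalues $\tau_i$ of $B^{-1/2}AB^{-1/2}$ lie in $[c/C,C/c]$, and $\sum(\tau_i-1)^2\le c^{-2}\|A-B\|_{HS}^2$. The Kullback–Leibler divergence is $\frac12\sum(\tau_i-1-\log\tau_i)$, so Pinsker's inequality gives the first bound.

Choose $q>1$ with $q-(q-1)C/c\ge1/2$. The integral equals

$$\prod_i\tau_i^{(1-q)/2}\big(q-(q-1)\tau_i\big)^{-1/2},$$

and the logarithm of each factor is $O((\tau_i-1)^2)$. Both bounds are free of the dimension and pass to infinite sequences by martingale convergence. ∎

We shall repeatedly define statistics as mean square limits that converge uniformly in $a$. A fixed fast subsequence then converges almost surely under every law of the experiment. Such a limit is thus a single measurable function of the data, not depending on $a$.

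## 3 The covariance in a sampling basis

*Throughout this section (K) is assumed. We construct a basis that depends only on the noise and on $T$, locate its nodes, and show that it nearly diagonalises the covariance for all weights at once.*

### 3.1 Construction of the basis

Let $\mathcal P_T$ be the complex span of the functions $e^{it\omega}$, $0\le t\le T$, and let $\mathcal H_T$ be its closure in $L^2(\nu)$. The maps

$$F^\#(z)=e^{iTz}\overline{F(\bar z)},\qquad F^\circ(z)=\overline{F(-\bar z)}$$

preserve $\mathcal P_T$ and extend to antiunitary involutions of $\mathcal H_T$. The next two statements are classical in substance. We prove them in the form needed later.

**Lemma 3.** *The space $\mathcal H_T$ is a reproducing kernel Hilbert space of entire functions. If $F\in\mathcal H_T$ and $\zeta\notin\mathbb R$, then $(F-F(\zeta))/(\omega-\zeta)\in\mathcal H_T$.*

*Proof.* Fix $T$, and let $F\in\mathcal P_T$ with $\|F\|_\nu\le1$. Since $2\log^+|F|\le|F|^2w+\log^-w$, condition (K) bounds $\int\log^+|F|\,d\Pi$ uniformly in $F$.

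In the upper half-plane, $\log^+|F|$ is at most the Poisson integral of its boundary values. The area integral of the Poisson kernel over a bounded part of this half-plane is $O((1+\omega^2)^{-1})$. The lower half-plane is handled through $F^\#$. Hence the area integral of $\log^+|F|$ over any given disc is bounded uniformly in $F$. By subharmonicity, the functions $F$ are locally uniformly bounded.

Cauchy sequences in $\mathcal P_T$ therefore converge locally uniformly, to an entire representative of their limit in $L^2(\nu)$. This representative is unique because $w>0$ almost everywhere.

The difference quotient is a continuous map from $\mathcal H_T$ to $L^2(\nu)$. It sends $e^{it\omega}$ to $i\int_0^te^{iu\omega}e^{i(t-u)\zeta}du$, which belongs to $\mathcal H_T$. ∎

**Definition 2.** Let $K(z,\zeta)$ be the reproducing kernel of $\mathcal H_T$. Since $1\in\mathcal H_T$, we have $K(z,z)>0$ for all $z$. Put

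$$k=\frac{K(\cdot,i)}{K(i,i)^{1/2}},\qquad E(z)=(1-iz)k(z),\qquad B=E+E^\#.$$

**Proposition 1.** *The function $E$ has no zero in the closed upper half-plane. With the continuous argument normalised by $\arg E(i)=0$, the function*

$$\theta_T(x)=Tx-2\arg E(x)$$

*is an odd increasing bijection of $\mathbb R$. Define nodes $\omega_j$ by $\theta_T(\omega_j)=T\lambda_j$. The functions*

$$e_j(z)=\frac{K(z,\omega_j)}{K(\omega_j,\omega_j)^{1/2}},\qquad j\in\mathbb Z,$$

*form an orthonormal basis of $\mathcal H_T$. They satisfy $e_{1-j}=e_j^\circ$, and $e_j(z)=c_jB(z)/(z-\omega_j)$ for some constants $c_j$.*

*Proof.* The subspaces $\{F(i)=0\}$ and $\{F(-i)=0\}$ have the unit normals $k$ and $k^\#$. By Lemma 3, multiplication by $\gamma(z)=(z-i)/(z+i)$ maps the second subspace unitarily onto the first. Comparing their kernels gives

$$K(z,\zeta)-k(z)\overline{k(\zeta)}=\gamma(z)\overline{\gamma(\zeta)}\Big(K(z,\zeta)-k^\#(z)\overline{k^\#(\zeta)}\Big).$$

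As $E^\#=(1+iz)k^\#$, this rearranges to

$$K(z,\zeta)=\frac{E(z)\overline{E(\zeta)}-E^\#(z)\overline{E^\#(\zeta)}}{2i(\bar\zeta-z)}.\tag{3.1}$$

Positivity of $K(z,z)$ shows that $|E|>|E^\#|$ in the open upper half-plane. On the real line $|E|=|E^\#|$, so a real zero $x$ of $E$ would force $K(\cdot,x)=0$, which is impossible.

On the real line $E^\#/E=e^{i\theta_T}$, and (3.1) gives $K(x,x)=|E(x)|^2\theta_T'(x)/2$. Thus $\theta_T'>0$. Moreover $k^\circ=k$, so $E^\circ=E$. Hence $E$ is positive on $i[0,\infty)$ and $\theta_T$ is odd.

By (3.1), $e^{-iTz/2}\mathcal H_T$ is the de Branges space of $\sqrt\pi e^{-iTz/2}E$. In our notation, Theorem 22 of de Branges (1968) states that the kernels at the real points with $e^{i\theta_T}=-1$ are orthogonal, and that any element orthogonal to all of them is a multiple of $B$.

We show that $B\notin\mathcal H_T$. The functions $F=\int u(t)e^{it\omega}dt$ with $u\in C_c^\infty(0,T)$ are dense in $\mathcal H_T$ and satisfy $\omega F\in\mathcal H_T$. For them,

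$$\int F\bar B\,d\nu=\langle(1+i\omega)F,k\rangle_\nu+\langle(1-i\omega)F,k^\#\rangle_\nu=0,$$

because $1+iz$ vanishes at $i$ and $1-iz$ vanishes at $-i$. So $B\in\mathcal H_T$ would imply $B=0$, whereas $B(i)=E(i)\ne0$.

The kernels are therefore complete. Since $\mathcal H_T$ has infinite dimension, the odd function $\theta_T$ is onto. The last assertions follow from $\omega_{1-j}=-\omega_j$, from $K(\cdot,-x)=K(\cdot,x)^\circ$ and from (3.1). ∎

### 3.2 Location of the nodes

**Lemma 4.** *There are numbers $\epsilon_T\to0$ and a bounded function $\eta$ with $\eta(y)\to0$ as $y\to\infty$, such that*

$$y\,\Pi\big(x:|\theta_T(x)-Tx|>y\big)\le\epsilon_T+\eta(y)\qquad\text{for all }y>0.$$

*Proof.* The map $\gamma$ carries the upper half-plane to the unit disc, $i$ to $0$, and $\Pi$ to normalised arc length. Hardy spaces and conjugate functions in this proof refer to the disc. We use two classical theorems (see Garnett 1981).

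- *Szegő's theorem*, valid in the presence of a singular part: the infimum of $\|p(\gamma)\|_\nu^2$ over polynomials with $p(0)=1$ equals $\exp\int\log w\,d\Pi$.
- *Kolmogorov's inequality*: the conjugate function satisfies $y\,\Pi(|\tilde u|>y)\le C\|u\|_{L^1(\Pi)}$.

Let $O$ be the outer function with $|O|^2=w$ and $O(i)>0$, and put $G=kO$. Since $k$ is a limit in $L^2(\nu)$ of bounded analytic functions, $G$ lies in the Hardy space $H^2$ and has norm at most one. In particular $0<G(i)\le1$.

Next,

$$k(i)^{-2}=\min\{\|F\|_\nu^2:F\in\mathcal H_T,\ F(i)=1\}.$$

We have $\gamma(z)=1-2\int_0^\infty e^{-t}e^{itz}dt$. Thus every $p(\gamma)$ is the Fourier transform of a finite measure on $[0,\infty)$. Restricting this measure to $[0,T]$ gives elements of $\mathcal H_T$ that converge to $p(\gamma)$ uniformly on the closed upper half-plane. Szegő's theorem yields $\limsup k(i)^{-2}\le O(i)^2$. Consequently

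$$G(i)\to1,\qquad\|G-1\|_{L^2(\Pi)}^2\le2(1-G(i))\to0.$$

The function $G$ has no zeros in the disc. On each concentric circle, the mean value property and $\log^+|G|\le|G-1|$ bound the mean of $\big|\log|G|\big|$ by

$$\epsilon_T'=2\|G-1\|_{L^2(\Pi)}-\log G(i)\longrightarrow0.$$

Apply Kolmogorov's inequality on these circles and pass to radial limits by Fatou's lemma. This gives $y\,\Pi(|\arg G|>y)\le C\epsilon_T'$.

The boundary function $\arg O$ is the conjugate of $\frac12\log w\in L^1(\Pi)$. Split $\log w$ into a bounded part, whose conjugate is in $L^2(\Pi)$, and a part of small $L^1(\Pi)$-norm. It follows that $y\,\Pi(|\arg O|>y)$ is bounded and tends to zero as $y\to\infty$.

The lemma now follows from $|\arg(1-ix)|\le\pi/2$ and

$$\theta_T(x)-Tx=-2\arg G(x)+2\arg O(x)-2\arg(1-ix)\quad\text{a.e.}\qquad∎$$

**Proposition 2.** *Put $d_j=\min(1,|\omega_j-\lambda_j|)$. For large $T$ we have $1+\lambda_j\le3(1+\omega_j)$ for all $j\ge1$. Moreover,*

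$$\sum_{j\ge1}\frac{d_j^2}{(1+\lambda_j)^2}\longrightarrow0.$$

*Proof.* Suppose $1+\lambda_j>3(1+\omega_j)$. By monotonicity, $\theta_T(x)-Tx>T(1+\omega_j)$ on $[\omega_j,2\omega_j+1]$. This interval has $\Pi$-measure at least $1/(4\pi(1+\omega_j))$. Lemma 4 then gives $T/(4\pi)\le\epsilon_T+\sup\eta$, which is false for large $T$.

Put $D(x)=\min(1,|\theta_T(x)/T-x|)$. By Lemma 4,

$$T\int D^2d\Pi=\frac2T\int_0^Ty\,\Pi\big(|\theta_T(x)-Tx|>y\big)\,dy\longrightarrow0.\tag{3.2}$$

Let $J_j$ be the interval of length $d_j$ that extends from $\lambda_j$ towards $\omega_j$. For $x\in J_j$, monotonicity places $\lambda_j$ between $x$ and $\theta_T(x)/T$. Hence $|x-\lambda_j|\le D(x)$ on $J_j$.

This has two consequences. First, each $x$ lies in at most $1+TD(x)/\pi$ of the intervals $J_j$. Second,

$$d_j^2=2\int_{J_j}|x-\lambda_j|\,dx\le2\int_{J_j}D\,dx\lesssim(1+\lambda_j)^2\int_{J_j}D\,d\Pi.$$

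The sum is therefore bounded by a multiple of $\int(D+TD^2)\,d\Pi$, which tends to zero by (3.2). ∎

### 3.3 Approximate diagonalisation

For $j\ge1$ put

$$u_{j1}=\frac{e_j+e_{1-j}}{\sqrt2},\qquad u_{j2}=\frac{e_j-e_{1-j}}{i\sqrt2}.$$

These functions are fixed by $\circ$ and form an orthonormal basis of $\mathcal H_T$.

**Definition 3.** For a bounded, real, even function $h$, let $A(h)$ be the real symmetric matrix with entries $\langle hu_{jl},u_{j'l'}\rangle_\nu$. Let $\Lambda(h)$ be the diagonal matrix with the entry $h(\lambda_j)$ at both positions $(j,1)$ and $(j,2)$.

Both matrices are linear in $h$ and lie between $(\inf h)\mathrm{Id}$ and $(\sup h)\mathrm{Id}$.

By (2.1) and Lemma 1, the map $e^{it\omega}\mapsto X(t)$ extends linearly to $\mathcal H_T$. The extension $F\mapsto X(F)$ is continuous in mean square, uniformly in $a\in M(R,\delta)$, and satisfies $X(F^\circ)=\overline{X(F)}$. The real statistics $Y_{jl}=X(u_{jl})$ thus have the law

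$$Y\sim N(0,A(\phi_a))\quad\text{under }\mathbb P_a.\tag{3.3}$$

Conversely, $X(t)=\sum\langle e^{it\omega},u_{jl}\rangle_\nu Y_{jl}$ in mean square, uniformly in $a$. By continuity, $Y$ determines the path on $[0,T]$. We may therefore identify $\mathcal E_T(\mu)$ with (3.3).

**Proposition 3.** *There are $\kappa_T\to0$ such that, for large $T$ and all real even $h$ with $[h]<\infty$,*

$$\|A(h)-\Lambda(h)\|_{HS}\le\sqrt{40}\,\|h\|_*+\kappa_T[h].$$

*In particular, $\|A(\phi)-\Lambda(\phi)\|_{HS}\lesssim1$ uniformly over $\phi\in\Phi$.*

*Proof.* For $z=l+i$ with $l\in\mathbb Z$, consider the operator from $\mathcal H_T$ to $L^2(\nu)$ given by

$$F\longmapsto\frac F{\omega-z}-\sum_{j\in\mathbb Z}\frac{\langle F,e_j\rangle_\nu}{\omega_j-z}\,e_j.$$

Its norm is at most 2. By Proposition 1 it maps $e_j$ to

$$\frac{\omega_j-\omega}{(\omega-z)(\omega_j-z)}\,e_j(\omega)=-\frac{c_j}{\omega_j-z}\cdot\frac{B(\omega)}{\omega-z}.$$

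It thus has rank one, and its Hilbert–Schmidt norm is also at most 2. Written out, this says

$$\sum_{j\in\mathbb Z}\int p_l(\omega,\omega_j)|e_j(\omega)|^2d\nu\le4,\qquad p_l(x,y)=\frac{(x-y)^2}{(1+(x-l)^2)(1+(y-l)^2)}.\tag{3.4}$$

If $l$ is an integer nearest to $x$ or to $y$, then $p_l(x,y)\ge\frac15\min(1,(x-y)^2)$. Let $m_l$ be the $l$-th summand of $\|h\|_*^2$. Use the mean value theorem when $|x-y|\le1$, and the bound $2h(x)^2+2h(y)^2$ otherwise. This gives

$$|h(x)-h(y)|^2\le10\sum_lm_l\,p_l(x,y).$$

Together with (3.4) we obtain

$$\sum_{j\in\mathbb Z}\|(h-h(\omega_j))e_j\|_\nu^2\le40\|h\|_*^2.$$

Since $h(\omega_{1-j})=h(\omega_j)$, the sum is unchanged if each pair $e_j,e_{1-j}$ is replaced by $u_{j1},u_{j2}$. By Bessel's inequality, $A(h)$ is within Hilbert–Schmidt distance $\sqrt{40}\|h\|_*$ of the diagonal matrix with entries $h(\omega_j)$.

Finally, the first part of Proposition 2 gives $|h(\omega_j)-h(\lambda_j)|\le6[h]d_j/(1+\lambda_j)$. The second part then supplies $\kappa_T$. For the last assertion take $h=\phi-1$. ∎

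## 4 Comparison of experiments

*A bounded Hilbert–Schmidt error does not make two Gaussian laws close. Here, however, the error depends continuously on the symbol. A consistent estimate of the symbol is therefore enough to correct it.*

**Definition 4.** Let $\mathcal W_T$ be the experiment of observing $Y\sim N(0,\Lambda(\phi_a))$.

This experiment does not depend on $\mu$. Recall that two families of experiments are *asymptotically equivalent* if there are Markov kernels in both directions, not depending on the parameter, that reproduce the laws of the other experiment up to a total variation error tending to zero uniformly in the parameter.

**Lemma 5.** *Assume (K). There is a $\Phi$-valued statistic $\hat\phi(Y)$ such that*

$$\sup_{a\in M(R,\delta)}\mathbb E_a\|\hat\phi-\phi_a\|_*\to0$$

*in both $\mathcal E_T(\mu)$ and $\mathcal W_T$.*

*Proof.* Choose $h_1,h_2,\ldots\in C_c^1(0,\infty)$ dense in $L^2(0,\infty)$, and extend them evenly. Put

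$$\Gamma_l=\frac\pi T\sum_{j\ge1}h_l(\lambda_j)(Y_{j1}^2+Y_{j2}^2).$$

For fixed $l$ we have $\|\Lambda(h_l)\|_{HS}^2=O(T)$. The covariance of $Y$ is bounded, so the quadratic form $\Gamma_l$ has variance $O(1/T)$ in both experiments.

In $\mathcal W_T$ its mean is a Riemann sum converging to $\int_0^\infty h_l\phi_a$. In $\mathcal E_T(\mu)$ the mean differs from this sum by at most

$$\pi T^{-1}\|\Lambda(h_l)\|_{HS}\|A(\phi_a)-\Lambda(\phi_a)\|_{HS}=O(T^{-1/2}).$$

All of this is uniform in $a$.

The map $\phi\mapsto(\int_0^\infty h_l\phi)_l$ is a continuous injection of the compact set $\Phi$ into $\mathbb R^{\mathbb N}$, equipped with a product metric. Its inverse is uniformly continuous. Let $\hat\phi$ be the first element of a fixed dense sequence in $\Phi$ whose image minimises the distance to $(\Gamma_l)_l$ up to $1/T$. Then $\hat\phi$ is uniformly consistent. Convergence in mean follows because $\Phi$ is bounded. ∎

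**Theorem 1.** *Assume (K) and let $R,\delta>0$. Over $M(R,\delta)$, the experiments $\mathcal E_T(\mu)$, $\mathcal W_T$ and $\mathcal E_T(\mu_W)$ are asymptotically equivalent.*

*Proof.* It suffices to compare the first two, since $\mu_W$ satisfies (K).

*Local correction.* For $\psi\in\Phi$ put $L_\psi=\Lambda(\psi)^{1/2}A(\psi)^{-1/2}$. These operators and their inverses are uniformly bounded. They act on $Y$ row by row, through mean square limits. The identity

$$\Lambda^{1/2}-A^{1/2}=\int_0^\infty e^{-t\Lambda^{1/2}}(\Lambda-A)e^{-tA^{1/2}}dt$$

and Proposition 3 show that $\|L_\psi-\mathrm{Id}\|_{HS}\lesssim1$.

Let $\phi\in\Phi$, $h=\phi-\psi$ and $L=L_\psi$. Since $LA(\psi)L^*=\Lambda(\psi)$,

$$LA(\phi)L^*-\Lambda(\phi)=(L-\mathrm{Id})A(h)L^*+A(h)(L^*-\mathrm{Id})+\big(A(h)-\Lambda(h)\big).$$

The operator norm of $A(h)$ is at most $\|h\|_*$, and $[h]\lesssim1$. Hence

$$\|L_\psi A(\phi)L_\psi^*-\Lambda(\phi)\|_{HS}\lesssim\|\phi-\psi\|_*+\kappa_T.\tag{4.1}$$

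*Choice of the centre.* We round $\hat\phi$ by means of balls with a random radius, in the manner of Calinescu, Karloff and Rabani (2005). Fix $\varepsilon>0$ and an $\varepsilon$-net $\psi_1,\ldots,\psi_N$ of $\Phi$. Let $U$ be uniform on $[\varepsilon,2\varepsilon]$ and independent of $Y$. Let $\psi(\phi,U)$ be the first net point within distance $U$ of $\phi$.

If $\psi(\hat\phi,U)\ne\psi(\phi_a,U)$, then $U$ lies between $\|\hat\phi-\psi_l\|_*$ and $\|\phi_a-\psi_l\|_*$ for some $l$. This event has probability at most

$$N\varepsilon^{-1}\mathbb E_a\|\hat\phi-\phi_a\|_*=o(1).$$

The randomised transformation $Y\mapsto L_{\psi(\hat\phi,U)}Y$ does not depend on $a$. Outside this event it agrees with $L_{\psi(\phi_a,U)}Y$, in which the operator is independent of $Y$. Condition on $U$ and apply (4.1) and Lemma 2. The law of the output is then within $C\varepsilon+o(1)$ of $N(0,\Lambda(\phi_a))$ in total variation, uniformly in $a$, with $C$ independent of $\varepsilon$.

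In the other direction use $L_\psi^{-1}$. The required bound follows on multiplying the matrix in (4.1) by $L_\psi^{-1}$ and its adjoint. Finally let $\varepsilon=\varepsilon_T$ tend to zero slowly enough. ∎

**Remark 1.** By Theorem 1, minimax risks over subsets of $M(R,\delta)$ for uniformly bounded losses differ from their Brownian counterparts by $o(1)$. The subsets and the losses may depend on $T$. This covers the error probabilities of randomised tests. The normalised squared error is not uniformly bounded and needs the moment estimates of the next section.

## 5 The spectral Galerkin estimator

*We minimise Whittle's contrast over a space of piecewise polynomials. The analysis is carried out in $\mathcal W_T$, where the observations are independent. Bounds for all moments then pass to $\mathcal E_T(\mu)$ by Hölder's inequality.*

### 5.1 Construction of the estimator

Fix an integer $m>s$ and put $n=\lceil T^{1/(2s+3)}\rceil$. Let $V_n$ consist of the real functions that are polynomials of degree less than $m$ on each of $n$ equal subintervals of $[-r,0]$. Let $P_n$ be the $L^2$-projection onto $V_n$. For real $v\in L^2([-r,0])$ put

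$$|v|_-^2=\int_0^\infty\frac{|\mathcal Fv(\omega)|^2}{1+\omega^2}\,d\omega.$$

Up to a constant factor, $|v|_-$ is the norm of the zero extension of $v$ in the dual of $H^1(\mathbb R)$. We shall use the elementary bound

$$\Big|\frac{2\pi}T\sum_{j\ge1}\Psi(\lambda_j)-\int_0^\infty\Psi\Big|\le\frac{2\pi}T\int_0^\infty|\Psi'|,\tag{5.1}$$

valid for $\Psi\in C^1$ with $\Psi,\Psi'\in L^1$. We also use Plancherel's estimate $\|\mathcal Fv\|_{L^2}+\|(\mathcal Fv)'\|_{L^2}\lesssim\|v\|$.

**Lemma 6.** *The following estimates hold.*

1. $\frac{2\pi}T\sum_{j\ge1}\frac{|\mathcal Fv(\lambda_j)|^2}{1+\lambda_j^2}=|v|_-^2+O(\|v\|^2/T)$ *for* $v\in L^2([-r,0])$.
2. $|\mathcal Fv(\omega)|^2\lesssim(1+\omega^2)|v|_-^2$ *for* $v\in L^2([-r,0])$.
3. $\|v\|\lesssim n|v|_-$ *for* $v\in V_n$.
4. $\|g-P_ng\|+n|g-P_ng|_-\lesssim n^{-s}\|g\|_s$ *for* $g\in H^s([-r,0])$.

*Proof.* The first claim follows from (5.1). For the second, test $v$ against $e^{i\omega u}$ multiplied by a fixed smooth cut-off that equals one on $[-r,0]$.

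For the third, let $\beta$ be the parabola of height one on each subinterval, vanishing at the knots and outside $[-r,0]$. Scaling and the equivalence of norms on polynomials give $\langle v,\beta v\rangle\gtrsim\|v\|^2$ and $\|\beta v\|_{H^1(\mathbb R)}\lesssim n\|v\|$. The claim follows by duality.

The $L^2$-bound in the fourth claim is Jackson's inequality. For $u=g-P_ng$ and $v\in H^1$, Poincaré's inequality gives $|\langle u,v\rangle|=|\langle u,v-P_nv\rangle|\lesssim n^{-1}\|u\|\|v\|_{H^1}$. ∎

**Definition 5.** Put $I_j=(Y_{j1}^2+Y_{j2}^2)/(2(1+\lambda_j^2))$ and

$$Q_T(u,v)=\frac{2\pi}T\sum_{j\ge1}I_j\operatorname{Re}\big(\mathcal Fu(\lambda_j)\overline{\mathcal Fv(\lambda_j)}\big),$$

$$b_T(v)=\frac{2\pi}T\sum_{j\ge1}I_j\operatorname{Re}\big(i\lambda_j\overline{\mathcal Fv(\lambda_j)}\big).$$

If $Q_T$ is positive definite on $V_n$, let $\tilde g\in V_n$ solve

$$Q_T(\tilde g,v)=b_T(v)\qquad\text{for all }v\in V_n,$$

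and let $\hat g_T$ be the projection of $\tilde g$ onto the $L^2$-ball of radius $S$ about zero. Otherwise put $\hat g_T=0$.

In both experiments the series converge absolutely almost surely. Indeed, $\mathbb E_g I_j\lesssim(1+\lambda_j^2)^{-1}$, and $\sum_j|\mathcal Fv(\lambda_j)|^2<\infty$ by (5.1).

### 5.2 Upper bounds for all moments

**Theorem 2.** *Assume (K), and let $s,S,\delta>0$ and $2\le p<\infty$. In both $\mathcal W_T$ and $\mathcal E_T(\mu)$,*

$$\sup_{g\in M(s,S,\delta)}\mathbb E_g\big[\|\hat g_T-g\|^p\big]^{1/p}\lesssim T^{-\frac s{2s+3}}.$$

*Proof.* We first work in $\mathcal W_T$ and write $\|\cdot\|_{L^p}$ for moment norms. There $I_j=\xi_j/|\chi_g(i\lambda_j)|^2$ with independent standard exponential variables $\xi_j$. The Marcinkiewicz–Zygmund inequality gives

$$\Big\|\sum_j\alpha_j(\xi_j-1)\Big\|_{L^p}\lesssim\Big(\sum_j\alpha_j^2\Big)^{1/2}.\tag{5.2}$$

Let $v_1,\ldots,v_{mn}$ be a basis of $V_n$ that is orthonormal for $|\cdot|_-$. Note that $\|v_l\|\lesssim n$ and $n^2/T\lesssim T^{-1/3}$.

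*The operator.* By Lemma 1 and Lemma 6(1),(3), there is $c_0>0$ with $\mathbb E_gQ_T(v,v)\ge2c_0|v|_-^2$ on $V_n$ for large $T$. By (5.2) and Lemma 6(1),(2),

$$\|(Q_T-\mathbb E_gQ_T)(v_l,v_{l'})\|_{L^p}\lesssim\frac1T\Big(\sum_j\frac{|\mathcal Fv_l(\lambda_j)|^2|\mathcal Fv_{l'}(\lambda_j)|^2}{(1+\lambda_j^2)^2}\Big)^{1/2}\lesssim T^{-1/2}.$$

The Hilbert–Schmidt norm of this error matrix therefore has $L^p$-norm $O(nT^{-1/2})=O(T^{-1/6})$, for every $p$. Consider the event

$$\Omega_T=\{Q_T(v,v)\ge c_0|v|_-^2\text{ for all }v\in V_n\}.$$

By Markov's inequality, the probability of its complement decays faster than any power of $T$. The loss is at most $2S$, so the complement may be ignored.

*The stochastic error.* Since $\chi_g(i\omega)=i\omega-\mathcal Fg(\omega)$,

$$N(v):=b_T(v)-Q_T(g,v)=\frac{2\pi}T\sum_{j\ge1}\xi_j\operatorname{Re}\frac{\mathcal Fv(\lambda_j)}{\chi_g(i\lambda_j)}.$$

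Both $\int_{-r}^0e^{zu}v(u)du$ and $1/\chi_g(z)$ lie in the Hardy space $H^2$ of the right half-plane. Their product thus integrates to zero along the imaginary axis. Its real part there is even, so it also integrates to zero over $\omega>0$. Now (5.1) gives $|\mathbb E_gN(v)|\lesssim\|v\|/T$.

With (5.2) and Lemma 6(1) we find $\|N(v_l)\|_{L^p}\lesssim T^{-1/2}+n/T\lesssim T^{-1/2}$. Hence

$$N^*:=\sup_{v\in V_n,\ |v|_-=1}|N(v)|=\Big(\sum_lN(v_l)^2\Big)^{1/2}\quad\text{satisfies}\quad\|N^*\|_{L^p}\lesssim\sqrt{n/T}.$$

*The approximation error.* For $u=g-P_ng$, Minkowski's inequality and Lemma 6(1),(4) give

$$\|Q_T(u,u)\|_{L^p}\lesssim|u|_-^2+\|u\|^2/T\lesssim n^{-2s-2}.$$

*Combination.* The function $e=\tilde g-P_ng$ satisfies $Q_T(e,e)=N(e)+Q_T(u,e)$. The form $Q_T$ is positive semidefinite. On $\Omega_T$, the Cauchy–Schwarz inequality therefore yields $|e|_-\lesssim N^*+Q_T(u,u)^{1/2}$. Projection onto the ball does not increase the error, because $\|g\|\le S$. By Lemma 6(3),(4),

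$$\mathbb E_g\big[\|\hat g_T-g\|^p1_{\Omega_T}\big]^{1/p}\lesssim n^{3/2}T^{-1/2}+n^{-s}\lesssim\rho_T.$$

This proves the claim in $\mathcal W_T$ for every $p$.

By Proposition 3 and Lemma 2, the density of $N(0,A(\phi_g))$ with respect to $N(0,\Lambda(\phi_g))$ has a uniformly bounded $q$-th moment for some $q>1$. Hölder's inequality bounds the $L^p$-norm of the loss in $\mathcal E_T(\mu)$ by a multiple of its $L^{pq/(q-1)}$-norm in $\mathcal W_T$. ∎

**Corollary 1.** *Let $Z=\sigma B^H$, where $B^H$ is a fractional Brownian motion. There is an estimator, not depending on $(H,\sigma)$, that satisfies the bound of Theorem 2 for each fixed $H\in(0,1)$ and $\sigma>0$.*

*Proof.* Let $T\ge1$. Let $\Sigma_l(X)$ be the sum of the squared increments of $X$ over the partition of $[0,1]$ with mesh $2^{-l}$. By Gladyshev (1961), $2^{l(2H-1)}\Sigma_l(Z)\to\sigma^2$ almost surely. Since $X-Z$ is continuously differentiable,

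$$|\Sigma_l(X)^{1/2}-\Sigma_l(Z)^{1/2}|=O(2^{-l/2})=o(2^{-l(H-1/2)}).$$

The same limit thus holds for $X$, and $(H,\sigma)$ is almost surely a fixed Borel function of the path. We insert it into Definition 5.

It remains to check measurability. Let $K_l$ be the kernel of the span of $e^{it\omega}$, $t\in2^{-l}T\{0,\ldots,2^l\}$. It depends continuously on $(H,\sigma)$ and converges pointwise to $K$. Moreover,

$$\|K(\cdot,x)-K_l(\cdot,x)\|_\nu^2=K(x,x)-K_l(x,x).$$

The nodes and the fast approximations that define $Y$ can therefore be chosen as Borel functions of $(H,\sigma)$. ∎

## 6 The minimax risk

*We prove the lower bound in $\mathcal W_T$. The moment bounds then allow us to transfer the minimax risk itself through Theorem 1. Finally we examine what happens when (K) fails.*

### 6.1 Nondeterministic noise

Let $\mathcal R_T^*$ be the minimax risk over $M(s,S,\delta)$ in $\mathcal W_T$.

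**Proposition 4.** *If $M(s,S,\delta)$ has nonempty interior in $H^s([-r,0])$, then $\mathcal R_T^*\gtrsim\rho_T$.*

*Proof.* Take an interior point $g_0$ and a nonzero function $\psi\in C_c^\infty(0,r)$. With $n$ and $m$ as before, put

$$v_l(u)=\sqrt n\,\psi'\big(n(u+r)-(l-1)r\big),\qquad l=1,\ldots,n.$$

These functions have disjoint supports and $\|v_l\|\asymp1$. Integration by parts gives $|v_l|_-\lesssim1/n$. For $\varepsilon\in\{\pm1\}^n$ let

$$g_\varepsilon=g_0+c\,n^{-s-1/2}\sum_l\varepsilon_lv_l.$$

Interpolation between $L^2$ and $H^m$ shows that $\|g_\varepsilon-g_0\|_s\lesssim c$. Thus all $g_\varepsilon$ belong to the class if $c>0$ is small.

Let $g,\bar g$ be two of these functions that differ in one sign. By Lemma 1, $|\phi_g-\phi_{\bar g}|\lesssim|\mathcal F(g-\bar g)|/(1+|\omega|)$. By Lemma 6(1), the Kullback–Leibler divergence between their laws is at most a multiple of

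$$\sum_{j\ge1}|\phi_g(\lambda_j)-\phi_{\bar g}(\lambda_j)|^2\lesssim c^2n^{-2s-1}(Tn^{-2}+1)\lesssim c^2.$$

For small $c$, each sign is therefore misjudged with average probability bounded away from zero. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives $(\mathcal R_T^*)^2\gtrsim n\cdot n^{-2s-1}\asymp\rho_T^2$. ∎

**Theorem 3.** *Under the assumptions of the Main Theorem,*

$$\mathcal R_T^*\asymp\rho_T\qquad\text{and}\qquad\mathcal R_T(\mu)/\mathcal R_T^*\to1.$$

*Applied to both $\mu$ and $\mu_W$, this proves the Main Theorem.*

*Proof.* The first claim combines Theorem 2 and Proposition 4.

For the second, let $\mathcal E,\mathcal E'$ denote $\mathcal E_T(\mu),\mathcal W_T$ in either order, with minimax risks $\mathcal R,\mathcal R'$. In $\mathcal E'$ choose an estimator whose maximal squared risk is at most $(\mathcal R')^2+\rho_T^2/T$. By Theorem 1 there is a randomised estimator $g^*$ in $\mathcal E$ whose law differs from the law of this estimator by at most $\Delta_T\to0$ in total variation, uniformly in $g$.

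Fix $x>0$. Let $\bar g$ be the projection of $g^*$ onto the $L^2$-ball of radius $x\rho_T$ about $\hat g_T$. Write $\ell^*,\hat\ell,\bar\ell$ for the $L^2$-errors of $g^*,\hat g_T,\bar g$ divided by $\rho_T$.

If $\hat\ell\le x$, the ball contains $g$, so $\bar\ell\le\min(\ell^*,2x)$. Otherwise $\bar\ell\le x+\hat\ell\le2\hat\ell$. Theorem 2 with $p=4$ gives

$$\mathbb E_g\bar\ell^{\,2}\le\mathbb E_g\min(\ell^*,2x)^2+4x^{-2}\mathbb E_g\hat\ell^{\,4}\le\frac{(\mathcal R')^2}{\rho_T^2}+\frac1T+4x^2\Delta_T+\frac C{x^2}.$$

By Jensen's inequality, averaging $\bar g$ over the randomisation does not increase its risk. Let $T\to\infty$ and then $x\to\infty$. This shows that $\mathcal R^2\le(\mathcal R')^2+o(\rho_T^2)$.

The order of the two experiments was arbitrary. Hence $\mathcal R_T(\mu)^2-(\mathcal R_T^*)^2=o(\rho_T^2)$, and the first claim completes the proof. ∎

### 6.2 Failure of Krein's condition

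We use Levinson's gap theorem (Levinson 1940; see Poltoratski 2013, Theorem 7 of the arXiv version). It states that a finite complex measure $\tau$ on $\mathbb R$ is zero if its Fourier transform vanishes on an interval and

$$\int_1^\infty x^{-2}\log|\tau|((x,\infty))\,dx=-\infty.$$

Its consequence for prediction, drawn in the first step below, is classical (Levinson and McKean 1964).

**Theorem 4.** *Let $\mu=f\,d\omega\ne0$, with $f$ nonincreasing on $(0,\infty)$, and let $M(s,S,\delta)$ be nonempty. If (K) fails, then $\mathcal R_T(\mu)=0$ for every $T>0$.*

*Proof.* The density is bounded away from zero near the origin. Failure of (K) therefore means that $\int_1^\infty x^{-2}\log f(x)\,dx=-\infty$.

Let $F\in L^2(\nu)$ be orthogonal to $\mathcal H_T$. The Fourier transform of $\tau=\bar F\nu$ vanishes on an interval. By the Cauchy–Schwarz inequality,

$$|\tau|((x,\infty))\le\|F\|_\nu\,(\pi f(x)/2)^{1/2}\qquad(x>0).$$

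Levinson's theorem gives $F=0$, so $\mathcal H_T=L^2(\nu)$.

Every $X(t)$, $t\ge0$, is thus a mean square limit of linear statistics of the observation, uniformly in $g$. The Gaussian process $X$ has an absolutely continuous spectrum and is therefore mixing. By the ergodic theorem, the covariances

$$q_g(t)=\lim_{N\to\infty}\frac1N\sum_{l=1}^NX(l)X(l+t),\qquad t\in\mathbb Q,\ t\ge0,$$

are known almost surely.

They determine $g$. Indeed, if $q_g=q_{\bar g}$, then (2.1) shows that $\phi_g=\phi_{\bar g}$ near the origin. By analytic continuation,

$$\frac{\chi_g(z)}{\chi_{\bar g}(z)}=\frac{\chi_{\bar g}(-z)}{\chi_g(-z)}.$$

By Lemma 1 this function is holomorphic and bounded on both closed half-planes. It tends to one as $z\to+\infty$. Liouville's theorem gives $\chi_g=\chi_{\bar g}$, hence $g=\bar g$.

The map $g\mapsto(q_g(t))_t$ is thus a continuous injection on the $L^2$-compact set $M(s,S,\delta)$. Its inverse is continuous and defines an estimator that equals $g$ almost surely. ∎

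**Example 1.** For $\alpha>0$ let

$$f(\omega)=\exp\Big(-\frac{|\omega|}{\log^\alpha(e^\alpha+|\omega|)}\Big).$$

This density decreases on $(0,\infty)$ and satisfies (K) exactly when $\alpha>1$. Take a class $M(s,S,\delta)$ with nonempty interior. For $\alpha>1$ the minimax risk is asymptotically the Brownian one, although the paths are infinitely differentiable. For $\alpha\le1$ it vanishes at every positive observation time.

## 7 Conclusion

For a known nondeterministic Gaussian noise, the stationary delay equation poses asymptotically the same statistical problem as under Brownian noise. In particular, fractional noise changes neither the rate nor the leading term of the minimax risk. The exponent $s/(2s+3)$ comes from the symbol $\phi_g$, in which a perturbation of the weight at frequency $\omega$ is damped by $1/|\omega|$. The smoothing order of the covariance operator does not enter.

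The results concern a fixed noise law and a continuous record, and no speed of convergence is claimed in Theorem 1. Necessity of (K) has been shown only for monotone spectral densities. It remains open what happens when (K) fails on a bounded frequency range only, for instance because of a spectral gap.
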